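# Copies of the best arm in the multi-armed bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of Thompson Sampling often assume that the best arm is unique, following an argument of Agrawal and Goyal: a copy of the best arm cannot increase the regret, because on the other arms the algorithm behaves as if the copy were absent. We ask what a copy really does, and whether any good algorithm can ignore it in this way. For Thompson Sampling on two arms, we prove that copies never hurt, at any horizon. On $N$ arms, a copy helps at every large horizon $T$, but only by a negative power of $\ln T$, which we determine. The reason originally given fails for every algorithm with a reasonable regret bound. Among algorithms that ignore copies, the optimal worst-case regret on two arms is $(0.316\ldots)\,T/(\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots)^2$, in the sense of upper limits. On $N$ arms the constant is $(\frac14+o(1))\ln^2N$.

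## 1 Introduction

In the stochastic multi-armed bandit problem, a player repeatedly chooses among arms with unknown mean rewards. Thompson Sampling (TS) plays each arm with its posterior probability of being the best. Agrawal and Goyal [1] gave the first logarithmic regret bound for TS. It was later shown [2, 11] to match the lower bound of Lai and Robbins [12].

All three analyses of TS assume a unique optimal arm. The justification, in Appendix A of [1], has a premise and a conclusion. The premise is that if we add a copy of the best arm and then erase its plays, what remains is a run of the algorithm on the original instance. The conclusion is that the copy cannot increase the expected regret.

The conclusion does follow from the premise, but an extra arm changes the odds between the other arms. Under TS, an arm with one failure competes with an unplayed arm at odds $1:2$. When a second unplayed arm is present, these odds become $2:5$. The logarithmic regret of TS is not in doubt, since it can be proved without uniqueness (see [13, Chapter 36], or (2) below). Two questions remain. Does a copy help TS, and by how much? And how well can an algorithm perform if the premise is true of it?

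### 1.1 The multi-armed bandit problem

An instance is a list of Bernoulli arms with means $\mu_1,\dots,\mu_N\in(0,1)$. Rewards in $[0,1]$ reduce to this case by the rounding step of [1, Algorithm 2]. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $k_i(t)$ be the number of plays of arm $i$ in the first $t$ steps. The regret is
$$\mathcal R(T)=\sum_i\Delta_ik_i(T).$$
We write $R^*_N(T)$ for the supremum of $\mathbb E[\mathcal R(T)]$ over all $N$-armed instances.

An algorithm is specified for every $N\ge1$, may be randomized, and is not told the horizon. A *run* is the infinite sequence of its (arm, reward) pairs. An algorithm is *uniformly good* if $\mathbb E[\mathcal R(T)]=O(T^\gamma)$ on every instance, for every $\gamma>0$.

### 1.2 Thompson Sampling and algorithms that ignore copies

At step $t$, TS draws $\theta_i(t)\sim\mathrm{Beta}(s+1,n-s+1)$ independently for each arm $i$, where $n$ and $s$ count the earlier plays and successes of that arm. It plays the arm with the largest sample.

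**Definition 1.** An algorithm *ignores copies* if the following holds for every instance. Insert an arm of mean $\mu^*$ anywhere in the list, run the algorithm, and erase the plays of the inserted arm. Then the remaining sequence has the distribution of a run on the original instance.

This is a sequential relative of Luce's choice axiom [14], imposed only for copies of an optimal arm. To describe the best such algorithm, define
$$\Lambda(x)=1\quad(1\le x\le e),\qquad \Lambda(x)=\ln x\cdot\Lambda(\ln x)\quad(x>e),\qquad A(x)=\int_1^x\frac{dt}{t\Lambda(t)}.$$
Thus $\Lambda(x)=\ln x\cdot\ln\ln x\cdots$, continued while the factors exceed $1$. The function $A$ satisfies $A(x)=1+A(\ln x)$ for $x\ge e$. Up to a shift, it is the generalized logarithm of [3].

> **Algorithm 1** (parameter $h\in\{\frac12,1\}$)
>
> Draw one number $U$ uniformly from $[0,1]$, and play each arm once, in order.
>
> In each later step, give an arm with $k$ plays and empirical mean $\hat\mu$ the *level* $\lfloor A(k)/h-\hat\mu+U\rfloor$ and the *score* $\hat\mu+k^{-1/3}$.
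>
> Among the arms of lowest level, play the one with the highest score. Break ties by list order.

### 1.3 Our results

The first two theorems concern the conclusion of the argument in [1].

**Theorem 1.** *Add any number of copies of the better arm to a two-armed instance. For every $T$, the number of plays that TS gives to the worse arm in time $T$ is stochastically at most what it was before. In particular, the expected regret does not increase.*

**Theorem 2.** *Consider an $N$-armed instance with $r<N$ optimal arms and largest suboptimal mean $\nu$. Let $\mathcal R^+(T)$ be the regret after one more optimal arm is added. For TS, as $T\to\infty$,*
$$\mathbb E[\mathcal R(T)]-\mathbb E[\mathcal R^+(T)]=(\ln T)^{1-r\alpha+o(1)},\qquad\text{where }\ \alpha=\frac{\ln(1-\mu^*)}{\ln(1-\nu)}>1 .$$

So on every such instance the copy helps strictly at all large horizons, and the benefit tends to zero.

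The next two theorems concern the premise. For an algorithm and $N\ge2$, put
$$c_N=\limsup_{T\to\infty}\frac{\Lambda(T)^2}{T}R_N^*(T),\qquad\text{and let}\qquad \kappa_N=\max_{z\ge0}\ z\ln\bigl(1+(N-1)e^{-z}\bigr).$$

**Theorem 3.** *Every algorithm that ignores copies has $c_N\ge\kappa_N$. If it is also uniformly good, then $c_N\ge4\kappa_N$.*

**Theorem 4.** *Algorithm 1 ignores copies, and it satisfies*
$$c_2\le\frac{\kappa_2}{h^2},\qquad c_N\le\frac1{h^2}\Bigl(\tfrac14\ln^2(N+1)+\ln N\Bigr).$$
*For $h=\frac12$ it is uniformly good.*

The optimal constant for two arms is therefore $\kappa_2=0.316\ldots$, and uniform goodness costs exactly a factor $4$. Since $\kappa_N\ge\frac14\ln^2(N-1)$, the bounds also match as $N\to\infty$.

**Remark 1.** For $N=2$, the proof of Theorem 3 uses only instances with at most three arms. Theorem 1 of [1] implies $R_2^*(T)=O(T^{3/4})$ for TS. Hence neither TS nor any other algorithm satisfying that theorem ignores copies.

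We now compare with earlier work. The analyses in [2, 11] determine the regret of TS up to $o(\ln T)$, which is too coarse to give the sign in Theorem 2. Limit laws for play counts under Gaussian TS are given in [6] and, allowing several optimal arms, in [8]. The ratio $\alpha$ appears in the work of Fan and Glynn [5] on the regret tails of KL-UCB. Sukenik and Merlis [15] report simulations in which an extra optimal arm hurts TS under a different performance measure.

The work closest to Theorems 3 and 4 is that of Gore and Kalyanakrishnan [7]. They study index algorithms in which an arm's index depends only on its own rewards and private random bits, and changes only when the arm is played. By embedding a two-armed run in a three-armed one, they show that these algorithms cannot have polylogarithmic regret on all instances. They also construct one with subpolynomial regret. Our lower bound iterates their embedding idea. It needs no index structure, allows arbitrary randomization, and determines the worst-case regret with its constant. Algorithm 1 is not of their form, because all arms share $U$. Such random shifts are familiar from online search [10].

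## 2 Proof Techniques

This section is informal, and the proofs do not depend on it.

**Main technical difficulties.** A copy adds a competitor for the suboptimal arms, but it also splits the observations of the best arm between two posteriors. In Theorem 2 the net effect tends to zero and has to be separated from a regret of order $\ln T$. In Theorem 3 we know nothing about how the algorithm works. Moreover, a regret bound concerns fixed times, whereas erasing an arm changes time randomly.

**Proof outline for Thompson Sampling.** The Beta–binomial identity shows that the largest sample among the copies dominates one sample from their pooled posterior. With one suboptimal arm, this gives a monotone coupling.

For $N$ arms, we compare each suboptimal arm with a process in which it competes against the constant $\mu^*$. Up to negligible errors, their play counts at time $T$ are equal, unless all optimal arms were neglected for about $\ln T$ steps. The likeliest cause of such neglect is that each optimal arm starts with $f$ failures, where $(1-\nu)^f\approx1/\ln T$. This has probability about $(\ln T)^{-r\alpha}$ and costs about $\ln T$.

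**Proof outline for algorithms that ignore copies.** An algorithm cannot see which arm is a copy, so it must ignore every added arm. Consider a chain of arms with increasing means, and give them target play counts that grow geometrically from below $\ln\ln T$ up to $T$. The worst arm must be explored, so it usually reaches its target before the best arm does. Then some arm reaches its target before its slightly better neighbor, and this costs regret. A suitable random choice of targets makes the resulting union bound exact.

For the upper bound, Algorithm 1 serves the arms of one level in greedy order. A suboptimal arm holds a substantial share of the plays only if its gap is $O(1/\Lambda(T))$ and the horizon falls near the end of a level. The random shift gives the second event probability $O(1/\Lambda(T))$.

## 3 Effect of a copy in the two-armed bandit problem

**Lemma 1.** *Let $\theta_l\sim\mathrm{Beta}(s_l+1,n_l-s_l+1)$, $l=1,\dots,r$, be independent. Put $n=\sum n_l$ and $s=\sum s_l$. Then $\max_l\theta_l$ stochastically dominates $\mathrm{Beta}(s+1,n-s+1)$.*

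*Proof.* By Fact 1 in Appendix A,
$$\Pr(\max_l\theta_l\le y)=\prod_l\Pr(\mathrm{Bin}(n_l+1,y)\ge s_l+1)\le\Pr(\mathrm{Bin}(n+r,y)\ge s+r).$$
Dropping $r-1$ trials removes at most $r-1$ successes. So the last probability is at most $\Pr(\mathrm{Bin}(n+1,y)\ge s+1)$, which is the cdf of the pooled posterior at $y$. ∎

*Proof of Theorem 1.* We couple the two runs. Both read the rewards of the worse arm from one i.i.d. sequence. Both read the rewards of successive optimal plays, whichever copy is played, from a second sequence. At each step they share a fresh uniform variable, and a run plays the worse arm if this variable is below its current probability of doing so. The choice among copies uses separate randomness. Each run then has the correct distribution.

We show by induction that the count of the worse arm is never larger in the run with copies. If it is strictly smaller, one step cannot make it larger. If the counts are equal, the two runs have the same data for the worse arm and the same pooled data for the optimal arms. By Lemma 1, the run with copies then plays the worse arm only if the other run does. ∎

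## 4 Effect of a copy in the $N$-armed bandit problem

This section proves Theorem 2. Write $\mu=\mu^*$, $L=\ln T$ and $\alpha(y)=\ln(1-\mu)/\ln(1-y)$. Constants may depend on the instance. A quantity is *negligible* if it is $O(L^{-p})$ for every $p$. Lemmas 2–4 are proved in Appendix B.

**Lemma 2.** *Let $0<\gamma\le1$. If $\theta$ is drawn from the posterior given the first $j$ rewards of arm $i$, then*
$$\Pr(\theta>\mu_i+\gamma)\le e^{-j\gamma^2},\qquad\Pr(\theta<\mu_i-\gamma)\le e^{-j\gamma^2}.\tag{1}$$
*The probability that, at some step up to $t$, arm $i$ has at least $n$ earlier plays and a sample farther than $\gamma$ from $\mu_i$ is at most $4t\gamma^{-2}e^{-n\gamma^2}$.*

For $0<y<\mu$, let $D_y$ be the number of steps in the whole run at which all samples are at most $y$.

**Lemma 3.** *We have $\mathbb E[D_y^p]<\infty$ for $1\le p<r\alpha(y)$. This remains true if some suboptimal arms have mean $0$.*

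Fix $y\in(\nu,\mu)$ and a suboptimal arm $i$. Let $Z_i(t)$ count its plays up to step $t$ that are made with a sample above $y$. By Lemma 2 with $\gamma=y-\nu$,
$$k_i(t)\le D_y+Z_i(t),\qquad \|Z_i(T)\|_p=O(L)\quad\text{for every }p\ge1.\tag{2}$$

We next define the comparison process. Let $F_j$ be the posterior cdf of arm $i$ after its first $j$ rewards, and put $H_j=-\ln F_j$. Let $\xi_0,\xi_1,\dots$ be independent standard exponential variables, independent of the rewards. Set
$$\sigma_n=\sum_{j<n}\frac{\xi_j}{H_j(\mu)},\qquad K_i(s)=\max\{n:\sigma_n\le s\}.$$
The law of $K_i$ depends only on $\mu_i$ and $\mu$. For $s\ge1$, (1) gives
$$\Pr(K_i(s)>n)\le\Pr(\xi_n\le sH_n(\mu))=\mathbb E[1-F_n(\mu)^s]\le se^{-n\Delta_i^2}.\tag{3}$$
In particular $\|K_i(T)\|_p=O(L)$ for every $p\ge1$. Put $n_*=\lceil2L/(\mu-\nu)^2\rceil$ and $c=1/(8|\ln(1-\mu)|)$.

**Lemma 4.** *The run of TS can be coupled with $K_i$ so that, outside an event of negligible probability,*
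$$K_i(T)<n_*,\qquad k_i(T)\ge K_i(T),\qquad\text{and}\qquad k_i(T)=K_i(T)\ \text{ if }D_y\le cL.$$

*Proof of Theorem 2.* Let $B(T)=\sum_{i:\Delta_i>0}\Delta_i\mathbb E[K_i(T)]$. Adding an optimal arm does not change $B(T)$. It therefore suffices to prove
$$\mathbb E[\mathcal R(T)]-B(T)=L^{1-r\alpha+o(1)}\tag{4}$$
and then subtract the same formula with $r+1$ in place of $r$.

*Upper bound in (4).* By (2), (3), Lemma 3 and Hölder's inequality, the exceptional event of Lemma 4 contributes a negligible amount to both $\mathbb E[k_i(T)]$ and $\mathbb E[K_i(T)]$. Hence, up to a negligible term,
$$\mathbb E[k_i(T)]-\mathbb E[K_i(T)]\le\mathbb E\bigl[(D_y+Z_i(T))\,I(D_y>cL)\bigr].$$
By Markov's and Hölder's inequalities, the right side is $O(L^{1-p})$ for every $p<r\alpha(y)$. Letting $y\downarrow\nu$ gives the upper bound.

*Lower bound in (4).* Lemma 4 also gives, up to a negligible term,
$$\mathbb E[k_i(T)]-\mathbb E[K_i(T)]\ge n_*\Pr(k_i(T)\ge2n_*).\tag{5}$$
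Put $d=4Nn_*$. If the optimal arms receive at most $d/2$ of the first $d$ plays, some suboptimal arm receives at least $2n_*$. We bound the probability of this from below.

Fix $y'\in(0,\nu)$ and $\varepsilon>0$, and put
$$f'=\Bigl\lceil\frac{(1+\varepsilon)\ln d}{|\ln(1-y')|}\Bigr\rceil,\qquad f=\Bigl\lceil\frac{(1+2\varepsilon)\ln d}{|\ln(1-y')|}\Bigr\rceil .$$
Consider the modified instance in which the $r$ optimal arms always return $0$. Its best mean is $\nu>y'$, so its $D_{y'}$ is almost surely finite by Lemma 3. After $f'$ plays, a modified arm has a sample above $y'$ with probability at most $d^{-1-\varepsilon}$ per step. Thus, with probability tending to $1$, each modified arm is played at most $f'+D_{y'}\le f$ times in the first $d$ steps.

In the true instance, the first $f$ rewards of all optimal arms are $0$ with probability $(1-\mu)^{rf}$. Given this event, the run agrees with the modified run until some optimal arm is played for the $(f+1)$-th time. Since $rf\le d/2$ for large $T$,
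$$\sum_{i:\Delta_i>0}\Pr(k_i(T)\ge2n_*)\ge(1-o(1))(1-\mu)^{rf}=\Omega\bigl(L^{-r(1+2\varepsilon)\alpha(y')}\bigr).$$
Substitute this in (5), and let $y'\uparrow\nu$ and $\varepsilon\downarrow0$. ∎

## 5 Regret bounds for algorithms that ignore copies

This section proves Theorem 3. Theorem 4 is proved in Appendix C. Fix an algorithm that ignores copies.

**Lemma 5.** *In every instance, the run restricted to a nonempty set of arms is distributed as a run on those arms alone. In particular, every arm is played infinitely often almost surely.*

*Proof.* By induction, it suffices to erase one arm. Let its mean be $\nu$, and let $\boldsymbol\mu$ list the other means. Fix a finite sequence $g$ of (arm, reward) pairs for the other arms. If $g$ contains $s_i$ successes and $f_i$ failures of arm $i$, put $\ell(g)=\prod_i\mu_i^{s_i}(1-\mu_i)^{f_i}$.

A run on $\boldsymbol\mu$ begins with $g$ with probability $\ell(g)\omega(g)$. Here $\omega(g)$ is the probability that the algorithm makes the choices in $g$ when it is fed the rewards in $g$. It does not depend on $\boldsymbol\mu$.

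Apply the same factorization to the larger instance, and sum over the minimal histories that reduce to $g$. The erased run begins with $g$ with probability $\ell(g)\omega(g,\nu)$, where $\omega(g,\nu)$ again does not depend on $\boldsymbol\mu$. Definition 1, applied to any $\boldsymbol\mu$ with maximum $\nu$, gives $\omega(g,\nu)=\omega(g)$. So the two probabilities agree for every $\boldsymbol\mu$. ∎

Suppose that $c_N<\kappa<\infty$. Then, for some $t_0$,
$$R_N^*(t)\le\kappa t/\Lambda(t)^2\qquad(t\ge t_0).\tag{6}$$
Put $q=N-1$. Let $b=1$ if the algorithm is uniformly good, and $b=2$ otherwise. Write $\ln_1=\ln$ and $\ln_2=\ln\ln$. We must show that $\kappa\ge4\kappa_N/b^2$.

For $\nu<\nu'$, consider the two-armed instance $(\nu',\nu)$. Let $\pi(\nu,x;\nu',x')$ be the probability that the $x$-th play of the worse arm precedes the $x'$-th play of the better arm. Lemma 5, applied to the instance $(\nu'',\nu',\nu)$ with $\nu''>\nu'$, gives
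$$\pi(\nu,x;\nu'',x'')\le\pi(\nu,x;\nu',x')+\pi(\nu',x';\nu'',x'').\tag{7}$$

The next lemma is the change of measure of Lai and Robbins [12].

**Lemma 6.** *Fix $\varepsilon\in(0,\frac12)$. If $T\to\infty$ and $n=o(\ln_bT)$, then $\pi(\varepsilon,n;1-\varepsilon,T)\to1$.*

*Proof.* The complementary event is decided after fewer than $n$ plays of the second arm. Its probability is therefore at most $(2/\varepsilon)^n$ times its probability when that arm has mean $1-\varepsilon/2$.

By Lemma 5, we may compute the latter probability in the $N$-armed instance $(1-\varepsilon,\dots,1-\varepsilon,1-\varepsilon/2)$. There the event forces at least $T/2$ suboptimal plays in the first $T$ steps, so its probability is at most $4\mathbb E[\mathcal R(T)]/(\varepsilon T)$. This is $O(\ln^{-2}T)$ by (6), and it is at most $T^{-1+o(1)}$ when $b=1$. In both cases its product with $(2/\varepsilon)^n$ tends to $0$. ∎

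**Lemma 7.** *In a two-armed instance $(\nu+\Delta,\nu)$ with $\Delta>0$, let $a(m)$ count the plays of the better arm before the $m$-th play of the worse arm. For integers $Y\ge x\ge t_0$,*
$$q\sum_{m=x}^{Y}\mathbb E\left[\frac{I(a(m)\le Y)}{a(m)+qm}\right]\le\frac{\kappa}{\Delta\Lambda(x)^2}\Bigl(1+\ln\frac{NY}{x}\Bigr).$$

*Proof.* Run the $N$-armed instance $(\nu+\Delta,\nu,\dots,\nu)$, and define $a_l(m)$ in the same way for each suboptimal arm $l$. By Lemma 5, the left side is the expectation of
$$\Sigma=\sum_{(l,m)\in P}\frac1{a_l(m)+qm},\qquad P=\{(l,m):x\le m\le Y,\ a_l(m)\le Y\}.$$
Let $t_n$ be the time of the $n$-th suboptimal play. Exactly $t_n-n$ optimal plays precede it, and this number is nondecreasing in $n$.

Sort the numbers $a_l(m)$ and the numbers $qm$, for $(l,m)\in P$, into two increasing lists indexed from $0$. By convexity of $u\mapsto1/u$, pairing the lists in this order does not decrease $\Sigma$.

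The elements of $P$ are distinct suboptimal plays, each of rank at least $x$ among all suboptimal plays. So entry $j$ of the first list is at least $t_{x+j}-(x+j)$. Entry $j$ of the second list is at least $q(x+\lfloor j/q\rfloor)\ge x+j$. The sum of the two entries is thus at least $t_{x+j}$, and it is at most $Y+qY=NY$.

Let $k(t)$ count the suboptimal plays up to step $t$. Summation by parts now gives
$$\Sigma\le\sum_{t=x}^{NY}\frac{k(t)-k(t-1)}t\le\frac{k(NY)}{NY}+\sum_{t=x}^{NY-1}\frac{k(t)}{t(t+1)}.$$
By (6), $\mathbb E[k(t)]\le\kappa t/(\Delta\Lambda(x)^2)$ for $t\ge x$. The lemma follows. ∎

*Proof of Theorem 3.* Fix $z>0$, $\varepsilon\in(0,\frac12)$, $W>0$ and an integer $p\ge1$. Put $\lambda=1+e^z/q$, and define $w_1>\dots>w_p=z$ by
$$\frac{\lambda}{1+e^{w_i}/q}=\frac ip .$$
For every $w\in[-\infty,\infty)$ we then have
$$\frac1p\,\#\{i:w_i>w\}\le\frac{\lambda}{1+e^w/q}.\tag{8}$$
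Let $\bar w$ be the average of the $w_i$, and let $C=pw_1$. As $p\to\infty$,
$$\bar w\ \to\ \int_0^\infty\min\Bigl\{1,\frac\lambda{1+e^w/q}\Bigr\}\,dw=z+\lambda\ln(1+qe^{-z}).\tag{9}$$

*The means.* Let $v_j=v_0+j\bar w$, where $v_0\to\infty$ with the other parameters fixed. Let $J$ be the first index with $A(e^{v_J})\ge A(e^{v_0})+b+\varepsilon$. Put $\Lambda_j=\Lambda(e^{v_j})$ and $S=\sum_{j<J}1/\Lambda_j$. By Fact 3, uniformly in $j$,
$$A(e^{v_{j+1}})-A(e^{v_j})=(1+o(1))\,\bar w/\Lambda_j.$$
Hence $S\to(b+\varepsilon)/\bar w$. Define means $\varepsilon=\nu_0<\dots<\nu_J=1-\varepsilon$ by
$$\nu_{j+1}-\nu_j=\delta_j:=\frac{1-2\varepsilon}{S\Lambda_j}.$$

*The targets.* Independently, draw $V$ uniformly from $[0,W]$ and $\iota$ uniformly from $\{1,\dots,p\}$. Put
$$u_0=v_0+V,\qquad u_{j+1}=u_j+w_{\iota+j},\qquad x_j=\lfloor e^{u_j}\rfloor,$$
with the indices of $w$ taken modulo $p$. Given $\iota$, the variable $u_j$ has density at most $1/W$, and it lies in the interval $\mathcal I_j=[v_j-C,\ v_j+W+C]$.

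*The ends of the chain.* Let $n=\lceil e^{v_0+W}\rceil$ and $T=\lfloor e^{v_J-C}\rfloor$, so that $x_0\le n$ and $x_J\ge T$. By Fact 3, $A(\ln_bT)-A(n)\to\varepsilon$, and therefore eventually $n\le\sqrt{\ln_bT}$. Lemma 6 and (7) give
$$1-o(1)\le\sum_{j<J}\mathbb E\bigl[\pi(\nu_j,x_j;\nu_{j+1},x_{j+1})\bigr].\tag{10}$$

*One link of the chain.* Let $a(\cdot)$ refer to the instance $(\nu_{j+1},\nu_j)$. Put $x=\lfloor e^{v_j-C}\rfloor$ and $Y=\lceil e^{v_j+W+2C}\rceil$. The event in term $j$ of (10) implies $a(x_j)<e^{u_j+w_{\iota+j}}\le Y$. Average over $V$, and then over $\iota$ using (8). Term $j$ is at most
$$\frac1W\,\mathbb E\int_{\mathcal I_j}\frac{\lambda qe^u\,I(a(\lfloor e^u\rfloor)\le Y)}{qe^u+a(\lfloor e^u\rfloor)}\,du\ \le\ \frac{\lambda q}W\sum_{m=x}^Y\mathbb E\left[\frac{I(a(m)\le Y)}{a(m)+qm}\right].$$
By Lemma 7 and Fact 3, this is at most
$$(1+o(1))\,\frac{\lambda\kappa}{\delta_j\Lambda_j^2}\cdot\frac{W+3C+1+\ln N}{W},$$
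uniformly in $j$.

*Summation.* We have $\sum_j1/(\delta_j\Lambda_j^2)=S^2/(1-2\varepsilon)$. In (10), let $v_0\to\infty$, then $W\to\infty$, then $p\to\infty$ and $\varepsilon\to0$. By (9) and the inequality between arithmetic and geometric means,
$$\kappa\ \ge\ \frac{\bigl(z+\lambda\ln(1+qe^{-z})\bigr)^2}{\lambda b^2}\ \ge\ \frac4{b^2}\,z\ln(1+qe^{-z}).$$
Maximizing over $z$ completes the proof. ∎

**Conclusion.** A copy of the best arm eventually helps Thompson Sampling, because it makes an early neglect of all optimal arms less likely. An algorithm that actually ignored the copy would have nearly linear worst-case regret. Two points remain open. Outside the case of Theorem 1, we have proved the inequality claimed in [1] only for large horizons, and we do not know whether it holds at every horizon. Also, for fixed $N\ge3$, our bounds do not determine the optimal value of $c_N$ exactly.

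## A Facts used in the analysis

**Fact 1** ([1, Fact 1]). *For integers $0\le s\le n$ and $y\in[0,1]$,*
$$\Pr(\mathrm{Beta}(s+1,n-s+1)\le y)=\Pr(\mathrm{Bin}(n+1,y)\ge s+1).$$

**Fact 2** ([9] and [4, Chapter 11]). *We have $\Pr(\mathrm{Bin}(n,y)\le\lceil ny\rceil)\ge\frac12$. For $n\ge1$, with $\mathrm{kl}$ denoting the Bernoulli KL-divergence,*
$$\frac{e^{-n\,\mathrm{kl}(s/n,y)}}{n+1}\le\Pr(\mathrm{Bin}(n,y)=s)\le e^{-n\,\mathrm{kl}(s/n,y)}.$$

**Fact 3.**

1. *For $x\ge e$, $A(x)=1+A(\ln x)$. In particular $A(x)\to\infty$.*
2. *For fixed $c,p>0$, $A(cx^p)-A(x)\to0$ as $x\to\infty$.*
3. *For $e\le x\le y$, $1\le\Lambda(y)/\Lambda(x)\le(\ln y/\ln x)^2$. For large $x$, $\ln x\le\Lambda(x)\le\ln x\,(\ln\ln x)^2$.*

*Proof.* Part 1 follows by substituting $t=e^u$ in the integral over $[e,x]$.

For part 2, apply part 1 twice. The two arguments of $A$ then differ by a bounded amount, and $A'\to0$.

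For part 3, let $\phi(x)=x\Lambda'(x)/\Lambda(x)$ where the derivative exists. Then $\phi=0$ on $(1,e)$, and $\phi(x)=(1+\phi(\ln x))/\ln x$ for $x>e$. So $\phi=1/\ln x\le1$ on $(e,e^e)$, and by induction $0\le\phi\le2/e$ beyond $e^e$. Thus $0\le\phi(x)\le2/\ln x$ for $x>e$, which integrates to the first claim. Applying it to $\Lambda(\ln x)/\Lambda(e)$ gives the second. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 2

We may assume $\mu_i+\gamma<1$. By Fact 1,
$$\Pr(\theta>\mu_i+\gamma)\le\Pr\bigl(\mathrm{Bin}(j,\mu_i+\gamma)\le\mathrm{Bin}(j,\mu_i)\bigr),$$
where the two binomials are independent. Hoeffding's inequality for these $2j$ trials gives the bound $e^{-j\gamma^2}$. Exchanging successes and failures gives the other half of (1).

Now generate each sample by applying the posterior quantile function to a fresh uniform variable. A union bound over the steps and over the possible counts $j\ge n$ gives
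$$2t\sum_{j\ge n}e^{-j\gamma^2}\le4t\gamma^{-2}e^{-n\gamma^2}.\qquad∎$$

### B.2 Proof of Lemma 3

For an optimal arm $l$, let $G_l(n)$ be the posterior probability of $(y,1]$ after its first $n$ rewards. Put $g_l=\inf_nG_l(n)$ and $g=\max_lg_l$.

*Negative moments of $g$.* Since $\alpha(y)>1$, the function $x\mapsto\mathrm{kl}(x,\mu)-\alpha(y)\,\mathrm{kl}(x,y)$ is concave. It vanishes at $0$ and is positive at $y$, so it is nonnegative on $[0,y]$.

Let $s$ be the number of successes among the first $n$ rewards. By Fact 1, $G_l(n)\ge(1-y)\Pr(\mathrm{Bin}(n,y)\le s)$. If $s\ge ny$, this is at least $(1-y)/2$ by Fact 2. For $0<p'<\alpha(y)$, Fact 2 and the preceding paragraph give
$$\mathbb E\bigl[G_l(n)^{-p'}I(s<ny)\bigr]\le\frac{(n+1)^{p'+1}}{(1-y)^{p'}}\exp\Bigl(-n\Bigl(1-\frac{p'}{\alpha(y)}\Bigr)\mathrm{kl}(y,\mu)\Bigr).$$
This is summable in $n$, so $\mathbb E[g_l^{-p'}]<\infty$. The $g_l$ are independent, and hence $\Pr(g<x)=O(x^{rp'})$ as $x\to0$. It follows that $\mathbb E[g^{-p}]<\infty$ for every $p<r\alpha(y)$.

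*Moments of $D_y$.* As in [2], consider only the steps at which all suboptimal samples are at most $y$. Call such a step *successful* if some optimal sample exceeds $y$. In a successful step an optimal arm is played, and $D_y$ counts the unsuccessful steps.

Condition on all reward sequences. When the optimal arms have $j$ plays in total, one of them has at least $j/r$. The probability of success is then at least
$$p_j=\max\Bigl\{g,\ \min_l\inf_{n\ge j/r}G_l(n)\Bigr\}.$$
Let $X_j$ count the unsuccessful steps made while the total is $j$. A success increases the total, so conditionally $\Pr(X_j\ge k)\le(1-p_j)^k$. Therefore, for a constant $C_p$,
$$\mathbb E[X_j^p]\le C_p\,\mathbb E[(1-p_j)\,g^{-p}].$$
By (1), $\mathbb E[1-p_j]\le r\sum_{n\ge j/r}e^{-n(\mu-y)^2}$. Since $g^{-p}$ has a finite moment of some order above $1$, Hölder's inequality shows that $\|X_j\|_p$ decays exponentially in $j$. Hence $\|D_y\|_p\le\sum_j\|X_j\|_p<\infty$. ∎

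### B.3 Proof of Lemma 4

*The coupling.* At step $t$, first draw the samples of the arms other than $i$, and let $M(t)$ be their maximum. Suppose that arm $i$ has $j$ earlier plays. Play it as soon as the sum of $H_j(M(t))$, over the steps since its last play (or since the start), reaches $\xi_j$.

By memorylessness, the conditional probability of playing arm $i$ is $1-F_j(M(t))$. Then draw $\theta_i(t)$ from $F_j$, conditioned to lie on the appropriate side of $M(t)$. This produces a run of TS.

*Bounds on $H_j$.* We have $H_j(\mu)\ge1-F_j(\mu)\ge(1-\mu)^{j+1}$. By Fact 1, both $F_j$ and $1-F_j$ are nonnegative combinations of the monomials $x^a(1-x)^{j+1-a}$. Hence
$$\frac{|H_j'|}{H_j}\le\frac{F_j'}{F_j(1-F_j)}=\frac{F_j'}{F_j}+\frac{F_j'}{1-F_j}\le\frac{2(j+1)}{\min\{x,1-x\}}.$$
Put $\eta=e^{-\sqrt L}$. Uniformly over $j<n_*$, it follows that
$$H_j(\mu\pm\eta)=(1+o(\sqrt\eta))\,H_j(\mu).\tag{11}$$

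*The good event.* Put $t_1=\lceil\eta^{-4}\rceil$ and $n_0=\lfloor2cL\rfloor+1$. Each of the following fails with negligible probability.

- (a) $K_i(2T)<n_*$. This follows from (3).
- (b) $\sigma_{n_0}\le\sqrt T$. Indeed, $\mathbb E[\sigma_{n_0}]\le n_0(1-\mu)^{-n_0}=O(LT^{1/4})$.
- (c) Up to step $T$, every arm with at least $\eta^{-3}$ earlier plays has its sample within $\eta$ of its mean. This follows from Lemma 2.
- (d) $Z_l(t_1)\le cL$ for every suboptimal arm $l$. This follows from Lemma 2, since $t_1=T^{o(1)}$.
- (e) No $\sigma_n$ with $n\le n_*$ lies in $[(1-\sqrt\eta)T,(1+\sqrt\eta)T]$.

To check (e), condition on the rewards. If $\sigma_n$ lies in this interval, one of its $n$ independent exponential terms is at least $T/(2n)$. Any exponential density is at most $1/x$ at the point $x$. Conditioning on the other terms, we find that the probability is at most $4n^2\sqrt\eta$. The sum over $n\le n_*$ is negligible.

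Assume from now on that (a)–(e) hold and that $T$ is large.

*Lower bound on $k_i(T)$.* By (c), at most $N\lceil\eta^{-3}\rceil$ steps up to $T$ have $M(t)>\mu+\eta$, because the arm played in such a step has fewer than $\eta^{-3}$ earlier plays. Of the other steps, arm $i$ spends at most $1+\xi_j/H_j(\mu+\eta)$ at count $j$. If $k_i(T)<K_i(T)$, then (a), (e) and (11) would give
$$T\le N\lceil\eta^{-3}\rceil+n_*+(1+o(\sqrt\eta))(1-\sqrt\eta)T<T.$$
So $k_i(T)\ge K_i(T)$.

*Upper bound on $k_i(T)$.* Suppose that $D_y\le cL$. By (2) and (d), each suboptimal arm has fewer than $n_0$ plays at time $t_1$. Some optimal arm therefore has at least $\eta^{-3}$ plays by then, and (c) gives $M(t)\ge\mu-\eta$ for $t_1<t\le T$.

It follows that leaving a count $j\ge n_0$ takes arm $i$ at least $\xi_j/H_j(\mu-\eta)$ steps. For $n=\min\{k_i(T),n_*\}$, (b) and (11) give
$$\sigma_n\le\sqrt T+(1+o(\sqrt\eta))T\le(1+\sqrt\eta)T.$$
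By (e), $\sigma_n\le T$. Thus $n\le K_i(T)<n_*$, and so $k_i(T)\le K_i(T)$. ∎

## C Proof of Theorem 4

**Ignoring copies.** Fix $U$ and the reward sequence of each arm. The level and score of an arm change only when it is played, and do not involve the other arms. Its level tends to infinity with its count, so every arm is played infinitely often. Erasing one arm therefore leaves exactly the run on the others.

**A good event.** Fix $N$ and let $T\to\infty$. All error terms below are uniform in the means. For the analysis, number the arms so that $\mu_1\ge\dots\ge\mu_N$. Put
$$\Lambda=\Lambda(T),\qquad T'=T/\ln^5T,\qquad\delta=(T')^{-1/3},\qquad n_0=\ln\ln T',\qquad n_1=n_0^4.$$
By Fact 3, there is $\eta=o(1)$ such that
$$\bigl|\Lambda\cdot(A(T)-A(k))-\ln(T/k)\bigr|+\delta\Lambda\le\eta\qquad(T'\le k\le T).\tag{12}$$

Let $\hat\mu_l(n)$ be the mean of the first $n$ rewards of arm $l$. Let $G$ be the event that, for every $l$,
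$$|\hat\mu_l(n)-\mu_l|\le n^{-1/3}\ \text{ for all }n\ge n_1,\qquad\hat\mu_l(n)>\mu_l-0.98\ \text{ for all }n\ge n_0.$$
For a given $n$, the first condition fails with probability at most $2e^{-2n^{1/3}}$. The second can fail only if $\mu_l\ge0.98$ and at least $0.98n$ of the rewards are failures. This has probability at most $2^n(0.02)^{0.98n}\le e^{-3n}$. Hence $\Pr(\overline G)=O(\ln^{-3}T)=o(\Lambda^{-2})$.

Call a play *late* if the arm already has at least $T'$ plays.

**Lemma 8.** *On $G$, for large $T$, suppose that arm $j$ makes a late play and that $\mu_l>\mu_j+2\delta$. At that step, arm $l$ has a strictly higher level than arm $j$, and it has more than $T'$ plays.*

*Proof.* Let $m\ge T'$ and $n$ be the counts of $j$ and $l$. The level of $l$ is at least that of $j$, so
$$A(m)-A(n)<h(1+\hat\mu_j-\hat\mu_l)\le2.$$
This gives $n>n_0$. Then $\hat\mu_j-\hat\mu_l\le\delta+0.98\le0.99$, so the same inequality gives $A(n)>A(n_0)+0.01$. By Fact 3, $n\ge n_1$.

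The score of $l$ is therefore at least $\mu_l$, and the score of $j$ is at most $\mu_j+2\delta<\mu_l$. Since $j$ was played, its level is strictly lower. Consequently $A(n)-h\hat\mu_l>A(m)-h\hat\mu_j$, which gives
$$A(n)+hn^{-1/3}>A(T')+h(T')^{-1/3}.$$
For large $T$, the function $A(x)+hx^{-1/3}$ increases on $[n_1,\infty)$. Thus $n>T'$. ∎

**The worst-case bound.** Put
$$z_l=h\Lambda\Delta_l,\qquad S_i=\sum_{l\le i}e^{-z_l},\qquad Q_i=\sum_{l\ge i}k_l(T).$$
Then $\mathcal R(T)=\sum_{i=2}^N(\mu_{i-1}-\mu_i)Q_i$. The terms with $\mu_{i-1}-\mu_i\le2\delta$ contribute $o(T/\Lambda^2)$. Fix any other $i$, and assume $G$.

If no arm $l\ge i$ makes a late play by time $T$, then $Q_i\le N(T'+1)$. Otherwise, let $\ell$ be the highest level at which such a play is made, and put
$$s=\Lambda\cdot\bigl(A(T)-h(\ell+1-U+\mu_1)\bigr).$$

Take $l\ge i$. If its last play up to time $T$ is late and is made at count $m$, then $A(m)<h(\ell+1-U+\mu_l+\delta)$. By (12), in either case,
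$$k_l(T)\le Te^{-s-z_l+\eta}+T'+1.$$

Take $l<i$. By Lemma 8, this arm had level at least $\ell+1$ at some count $n\in(T',T]$. So $A(n)\ge h(\ell+1-U+\mu_l-\delta)$, and (12) gives
$$k_l(T)\ge Te^{-s-z_l-\eta}.$$

The counts sum to $T$. We conclude that $Q_i\le Tf(s)+N(T'+1)$, where
$$f(s)=\min\Bigl\{e^{\eta-s}(S_N-S_{i-1}),\ \bigl(1-e^{-\eta-s}S_{i-1}\bigr)_+\Bigr\}.$$
Whatever the value of $\ell$, the number $s$ belongs to a lattice of spacing $h\Lambda$, which $U$ shifts uniformly. The expected sum of $f$ over this lattice is $(h\Lambda)^{-1}\int_{\mathbb R}f$. Direct integration gives, for $x,y>0$,
$$\int_{\mathbb R}\min\{ye^{-s},(1-xe^{-s})_+\}\,ds=\ln(1+y/x).$$
Hence $\int f\le e^{2\eta}\ln(S_N/S_{i-1})$.

Since $\mu_{i-1}-\mu_i=(z_i-z_{i-1})/(h\Lambda)$, summing over $i$ yields
$$\mathbb E[\mathcal R(T)]\le\frac{e^{2\eta}\,T}{h^2\Lambda^2}\,\Phi+o\Bigl(\frac T{\Lambda^2}\Bigr),\qquad\Phi=\sum_{i=2}^N(z_i-z_{i-1})\ln\frac{S_N}{S_{i-1}}=\sum_{i=2}^Nz_i\ln\frac{S_i}{S_{i-1}}.$$

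For $N=2$, we have $\Phi=z_2\ln(1+e^{-z_2})\le\kappa_2$.

For general $N$, the indices $i\ge2$ with $S_{i-1}\le Ne^{-z_i}$ form an initial segment. If this segment is nonempty and ends at $j$, its contribution to $\Phi$ is at most
$$z_j\ln S_j\le z_j\bigl(\ln(N+1)-z_j\bigr)\le\tfrac14\ln^2(N+1).$$
Each other index contributes at most $z_i\min\{1/N,e^{-z_i}\}\le\max\{1,\ln N\}/N$. Together these contribute at most $\ln N$. This proves both bounds in the theorem.

**Uniform goodness for $h=\frac12$.** Fix an instance, a suboptimal arm $i$ and $\gamma>0$. Put $\varepsilon=\Delta_i/4$. Let $E_m$ be the event that $\hat\mu_i(m)\le\mu_i+\varepsilon$ and that $\hat\mu_1(n)\ge\mu_1-\varepsilon$ for all $n\ge\ln^2m$. By Hoeffding's inequality, $\sum_{m\ge2}\Pr(\overline{E_m})<\infty$.

Let $T$ be large. Suppose that arm $i$ is played by time $T$ at a count $m\ge T^\gamma$, and that $E_m$ holds. Let $n$ be the count of arm $1$ at that step. Comparing levels gives
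$$A(m)-A(n)<\tfrac12(1+\mu_i+\varepsilon)<1.$$
By Fact 3, $A(\ln^2m)=A(m)-1+o(1)$, so $n\ge\ln^2m$.

Arm $1$ therefore has the higher score, and arm $i$ must have a strictly lower level. This gives
$$A(m)<A(n)-\tfrac12(\hat\mu_1-\hat\mu_i)\le A(T)-\varepsilon,$$
which contradicts $A(T^\gamma)=A(T)-o(1)$. Hence $\mathbb E[k_i(T)]\le T^\gamma+O(1)$. ∎
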